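# The bias of continual adaptation in nearest-neighbour delayed-acceptance MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed-acceptance MCMC screens proposals with a cheap surrogate before evaluating an expensive posterior. Sherlock, Golightly and Henderson take as surrogate a nearest-neighbour average of earlier evaluations, updated during the run. We ask whether, after an update, the surrogate should be recomputed at the current state. Recomputing it makes every kernel reversible for the posterior, yet we show that it is the wrong choice. If the $i$th evaluation triggers an update with probability of order $i^{-\gamma}$, ergodic averages in dimension $d$ acquire a bias of order $n^{-\gamma-1/d}$, whose constant we find. For targets with an interior mode, the usual central limit theorem holds if and only if $\gamma+1/d>1/2$. Updating after every evaluation therefore gives the rate $n^{-1/d}$ in every dimension $d\ge3$, and the pseudo-marginal version can be inconsistent. Keeping the old surrogate value at the current state restores the rate $n^{-1/2}$ in all dimensions, with or without noise.

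*Keywords:* adaptive MCMC; delayed acceptance; surrogate; nearest neighbours; central limit theorem; pseudo-marginal MCMC.

## 1 Introduction

When a posterior density $\pi$ is costly to evaluate, much of the effort of a Metropolis–Hastings algorithm goes into proposals that are then rejected. Delayed acceptance (Christen and Fox, 2005) discards many of these with a cheap surrogate, and a second test keeps $\pi$ invariant whatever the surrogate may be. It is therefore tempting to learn the surrogate during the run; see, for example, Cui et al. (2019) and Benavoli et al. (2021).

Sherlock, Golightly and Henderson (2017), henceforth SGH, store past evaluations in a KD-tree and average over the $k$ nearest. After the $i$th evaluation they update the tree with probability $p_i$, and they prove ergodicity when $p_i\to0$. In their experiments slower decay gave greater efficiency, which led them to consider adding every evaluation at once. For exact evaluations on a compact space, their Theorem 3 shows that updating after every second evaluation still gives diminishing adaptation (Roberts and Rosenthal, 2007), and hence ergodicity.

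This paper concerns a detail of that algorithm. The first-stage ratio involves the surrogate at the current state, and an update changes this value, because the current state itself enters the tree. One may *refresh* the value, or *retain* the one computed when the state was proposed. The standard theory of adaptive MCMC points to refreshing, since each step then uses a reversible kernel with the right target.

We show that refreshing causes a bias as large as the error of the surrogate, multiplied by the update probability. The correction made by the second stage is thus lost, to first order, under continual adaptation. We compute the bias and obtain the exact threshold on $p_i$ for the central limit theorem. We then show that retaining removes the problem.

General central limit theorems for adaptive MCMC (Andrieu and Moulines, 2006; Laitinen and Vihola, 2024) give conditions under which the effect of adaptation is negligible. Our results identify that effect when it is not. We know of no earlier result showing that an ergodic delayed-acceptance algorithm with a learned surrogate converges at a dimension-dependent rate.

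Section 2 defines the two algorithms. Section 3 states the results and Section 4 gives examples. Section 5 discusses limitations and related work. All proofs are in the appendices.

## 2 Adaptive MCMC algorithm

### 2.1 The nearest-neighbour surrogate

Let $\pi$ be a probability density on $\Theta\subset\mathbb R^d$. An *evaluation* at $y$ returns $\pi(y)$ or a positive unbiased estimate of it. Normalising constants cancel in everything below.

A *tree* is a finite set of at least $k$ pairs $(y_i,v_i)$ of distinct sites and their values. Its surrogate is
$$
s(y)=\frac{\sum_i v_i|y-y_i|^{-1}}{\sum_i|y-y_i|^{-1}},
$$
where the sums are over the $k$ sites nearest to $y$, with ties broken by age. At a stored site we take the limiting value $s(y_i)=v_i$. As in Theorem 3 of SGH, nearby sites are not merged.

### 2.2 Refreshing and retaining

The state is $Z_n=(\theta_n,v_n,u_n)$: a position, its evaluation, and the surrogate value in use there. Let $s_n$ be the surrogate after $n$ iterations. The initial tree has fixed sites and contains $(\theta_0,v_0)$, and $u_0=v_0$. Fix $\beta\in(0,1)$ and symmetric proposal densities $q,q'$. Proposals outside $\Theta$ are rejected without evaluation.

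**Algorithm 1** (iteration $n+1$).

1. With probability $\beta$, propose $y\sim q(\theta_n,\cdot)$, obtain an evaluation $v'$ at $y$, and accept with probability $1\wedge v'/v_n$.
2. Otherwise propose $y\sim q'(\theta_n,\cdot)$. With probability $1\wedge s_n(y)/u_n$, obtain an evaluation $v'$ and then accept with probability $1\wedge v'u_n/\{v_ns_n(y)\}$.
3. Set $Z_{n+1}^-=(y,v',s_n(y))$ on acceptance, and $Z_{n+1}^-=Z_n$ otherwise.
4. If this iteration made the $i$th evaluation, put $(y,v')$ on a waiting list and, with probability $p_i$, *transfer* the whole list to the tree.
5. **Retaining rule:** set $Z_{n+1}=Z^-_{n+1}$. **Refreshing rule:** do the same, but then set $u_{n+1}=s_{n+1}(\theta_{n+1})$.

The pseudo-code of SGH leaves Step 5 implicit. Their ergodicity theorem, in which each adaptive kernel is reversible, corresponds to refreshing.

### 2.3 The source of the bias

The following heuristic is not used in the proofs. Take exact evaluations, $p_i\equiv1$ and the refreshing rule. The surrogate is then exact at the current state $x$, and has a small logarithmic error $t_y$ at the proposal $y$. The two stages together accept with probability
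$$
\alpha(x,y)\,e^{-(\pm t_y)_+},\qquad \alpha(x,y):=1\wedge\frac{\pi(y)}{\pi(x)},
$$
with the plus sign for uphill moves and the minus sign for downhill moves.

Since $t_y$ is nearly symmetric, this averages to about $\alpha(x,y)(1-\mathbb E|t_y|/2)$. The extra factor depends on the destination alone, so the chain behaves as if its target were proportional to $\pi(y)(1-\mathbb E|t_y|/2)$. Under the retaining rule $t_y$ is replaced by $t_y-t_x$. The factor is then symmetric in $x$ and $y$, and does not alter the target.

## 3 Theory and guidance

### 3.1 Assumptions and the bias functional

**Assumption 1.** $\Theta$ is compact and convex with non-empty interior. The density $\pi$ is positive and continuously differentiable on $\Theta$, and its level sets are Lebesgue null. The densities $q,q'$ are symmetric, continuous and positive on $\Theta^2$.

**Assumption 2.** An evaluation at $y$ returns $\pi(y)\{1+\sigma\tau(y)\xi\}$. Here $\sigma\in[0,1/2]$, the function $\tau:\Theta\to[0,1]$ is continuous, and $\xi$ is a fresh draw from a symmetric law $\mu\ne\delta_0$ on $[-1,1]$. The values in the initial tree have this form too.

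**Assumption 3.** The $p_i\in(0,1]$ are non-increasing, and $p_i\sim c\,i^{-\gamma}$ for some $c>0$ and $\gamma\in[0,1)$. Write $p_\infty=\lim p_i$.

These hold throughout, unless stated otherwise. The *exact case* is $\sigma=0$. Spatial integrals are over $\Theta$. For bounded measurable $f$, we study
$$
\mathcal E_n(f)=\frac1n\sum_{j=0}^{n-1}f(\theta_j)-\pi(f).
$$

With exact evaluations and a perfect surrogate, accepted moves and evaluations from $x$ would have densities
$$
a(x,y)=\{\beta q+(1-\beta)q'\}(x,y)\,\alpha(x,y),\qquad
\lambda(x,y)=\beta q(x,y)+(1-\beta)q'(x,y)\alpha(x,y).
$$
Let $P$ be the Metropolis kernel with move density $a$. Put $\hat f=\sum_{m\ge0}P^m\{f-\pi(f)\}$, and let $V(f)=\pi\{\hat f^2-(P\hat f)^2\}$ be the asymptotic variance under $P$. Define
$$
\bar a(x)=\int a(x,y)\,dy,\quad
\kappa(x)=\frac{\bar a(x)}{\int\lambda(x,y)\,dy},\quad
\rho(y)=\int\pi(x)\lambda(x,y)\,dx,\quad
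\bar\rho=\int\rho,
$$
$$
r(x)=\frac{c\,\bar\rho^{-\gamma}}{p_\infty+(1-p_\infty)\kappa(x)}.
$$
After $n$ iterations the sites will have density about $n\rho$. A newly accepted point $x$ will enter the tree while still current with probability about $n^{-\gamma}r(x)$.

To describe the local error of the surrogate, let $X_1,\dots,X_k$ be the points nearest the origin in a unit-rate Poisson process on $\mathbb R^d$. Let $\omega_i\propto1/|X_i|$ sum to one, and let $\xi_0,\dots,\xi_k$ be independent draws from $\mu$. Set
$$
\begin{aligned}
&\text{exact case:}&& g=|\nabla\log\pi|\,\rho^{-1/d},&&\zeta=\text{the first coordinate of }\textstyle\sum_i\omega_iX_i;\\
&\text{noisy case:}&& g=\tau,&&\zeta=\textstyle\sum_{i=1}^k\omega_i\xi_i-\xi_0 .
\end{aligned}
$$
In both cases $\zeta$ is symmetric. With $\zeta'$ an independent copy, put
$$
H(x,y)=\tfrac12\,\mathbb E\big(g(x)|\zeta|-g(y)|\zeta'|\big)_+,
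$$
$$
B(f)=(1-\beta)\iint r(x)\pi(x)q'(x,y)\alpha(x,y)H(x,y)\{\hat f(y)-\hat f(x)\}\,dx\,dy. \tag{1}
$$

### 3.2 The refreshing rule

**Theorem 1.** *Use the refreshing rule with exact evaluations, and let $\nu=\gamma+1/d$.*

1. *If $\nu<1/2$, then $n^{\nu}\mathcal E_n(f)\to B(f)/(1-\nu)$ in $L^1$.*
2. *If $\nu=1/2$, then $\sqrt n\,\mathcal E_n(f)\Rightarrow N(2B(f),V(f))$.*
3. *If $\nu>1/2$, then $\sqrt n\,\mathcal E_n(f)\Rightarrow N(0,V(f))$.*

**Theorem 2.** *Use the refreshing rule with noisy evaluations, and let $\gamma<1/2$. Then*
$$
\lim_{\sigma\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E\left|\frac{n^\gamma\mathcal E_n(f)}{\sigma}-\frac{B(f)}{1-\gamma}\right|=0 .
$$

Suppose that $B(f)\ne0$ in Theorem 2, and fix any sufficiently small $\sigma>0$. Then $\sqrt n\,\mathcal E_n(f)$ is not tight. If $\gamma=0$, then $\mathbb E\mathcal E_n(f)$ is eventually bounded away from zero, so both ergodicity and the law of large numbers fail.

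The next result shows that $B$ does not vanish.

**Proposition 1.** *There is a monomial $f$ with $B(f)\ne0$ in each of the following situations:*

1. *the exact case, if $\nabla\pi$ vanishes somewhere;*
2. *either case, if $p_i\equiv1$ and $g$ is not constant;*
3. *the noisy case, if $\tau\equiv1$ and $p_\infty<1$.*

*If $p_i\equiv1$ and $q=q'$, then for every $f$,*
$$
B(f)=-\tfrac12(1-\beta)\,\mathbb E|\zeta|\ \operatorname{Cov}_\pi(g,f). \tag{2}
$$

Thus, for a target with an interior mode and exact evaluations, the usual central limit theorem holds for all posterior moments if and only if $\gamma>1/2-1/d$.

### 3.3 The retaining rule

For positive functions $s,s'$, define
$$
D(s,s')=\int 1\wedge\left|\log\frac{s'(y)}{s(y)}\right|dy,\qquad
D_n=1+\sum_{j<n}\mathbb E\,D(s_j,s_{j+1}).
$$

**Theorem 3.** *Use the retaining rule, and let $|f|\le1$.*

1. *In place of Assumption 2, allow any positive, uniformly bounded, unbiased evaluations. Let $s_n$ be any positive surrogates computed from the past. Then*
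$$
|\mathbb E\mathcal E_n(f)|\le CD_n/n,\qquad \mathbb E|\mathcal E_n(f)|\le C(n^{-1/2}+D_n/n).
$$
2. *For the nearest-neighbour surrogate and any such evaluations, $D_n\le C(1+\log n)$. Under Assumption 2, $D_n\le C(1+\sigma\log n)$.*
3. *For the nearest-neighbour surrogate and exact evaluations, $\sqrt n\,\mathcal E_n(f)\Rightarrow N(0,V(f))$ for every $d$ and $\gamma$.*

The guidance is therefore to add each evaluation to the tree at once, and never to recompute the surrogate at the current state. With exact evaluations the bias is then $O(1/n)$, as for a non-adaptive chain, and the asymptotic variance is that of a perfect surrogate. The only extra cost is one look-up whenever Step 1 accepts.

## 4 Examples

### 4.1 A Gaussian posterior

Take exact evaluations, refreshing, $p_i\equiv1$, $q=q'$ and $d\ge3$. Theorem 1 and (2) give
$$
n^{1/d}\mathcal E_n(f)\longrightarrow-\frac{d(1-\beta)\,\mathbb E|\zeta|}{2(d-1)}\operatorname{Cov}_\pi\!\big(|\nabla\log\pi|\,\rho^{-1/d},\,f\big).
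$$
The chain undersamples regions where the log-posterior is steep or the tree is sparse.

Let $\pi$ be the standard Gaussian restricted to a ball about the origin, and let $q$ be an isotropic Gaussian random walk. Then
$$
\rho(y)=\int q(x,y)\big[\beta\pi(x)+(1-\beta)\{\pi(x)\wedge\pi(y)\}\big]dx .
$$
This is non-increasing in $|y|$, because $\pi(y)$ is, and because convolution preserves the class of radially non-increasing functions. Hence $g(y)=|y|\rho(y)^{-1/d}$ is strictly increasing in $|y|$, and its covariance with $|y|^2$ is positive. The total posterior variance is underestimated by an amount of exact order $n^{-1/d}$. For $d=10$, halving the leading error term takes a run $1024$ times as long.

### 4.2 Homogeneous noise

Take $\tau\equiv1$ and $p_i\equiv1/2$, with any target satisfying Assumption 1. Under refreshing, averages are consistent when $\sigma=0$. For every sufficiently small $\sigma>0$, some posterior moment is estimated inconsistently. Under retaining, the error is $O(n^{-1/2})$ for every $\sigma$.

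SGH suspected that ergodicity could fail without $p_i\to0$. This confirms their suspicion for refreshing without merging.

## 5 Discussion

Under refreshing, every kernel used by the algorithm has the right target, and with exact evaluations the algorithm is consistent. Neither fact protects the rate of convergence. The bound on $D_n$ in Theorem 3 holds under both rules. The difference between the rules comes entirely from the value of the surrogate at one point, the current state.

Our results have three main limitations.

- The state space is compact, and $d$ is fixed as $n$ grows.
- Theorem 2 concerns small symmetric noise. It does not decide consistency when $B$ vanishes, as it does if $\tau\equiv1$ and $p_i\equiv1$.
- We do not treat merging. A fixed merge distance makes the tree finite, and so changes the asymptotics.

The schedule $p_i=(1+c'i)^{-1}$ used in the experiments of SGH lies on the safe side of our thresholds asymptotically. With their smallest $c'$, however, $p_i$ stays above roughly $1/5$ throughout their first example, so non-vanishing $p_i$ is a regime of practical interest. We make no claim about their numerical output.

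### 5.1 Related approaches

Laitinen and Vihola (2024) obtain a central limit theorem when, among other conditions, the uniform total variation distances between successive kernels sum to $o(\sqrt n)$. Part 3 of Theorem 1 is essentially within reach of their result. Parts 1 and 2 show that its range cannot be enlarged for this algorithm. Theorem 3 replaces uniform control of the changes by integrated control. Atchadé (2010) found a different cost of adaptation, namely inflated variance in samplers that draw on an empirical measure.

Retaining has two close precedents. Pseudo-marginal algorithms are exact because they keep the estimate at the current state (Beaumont, 2003; Andrieu and Roberts, 2009). Holden et al. (2009) obtain exact invariance for an independence sampler that learns from every evaluation except the current one. Their sampler may not learn from state-dependent proposals. Theorem 3 allows this, at the price of a small bias.

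Ying et al. (2020) and Davis et al. (2022) use local surrogates with no second stage. Each of their kernels has an approximate target, so a bias of the order of the surrogate error is expected. Davis et al. refine the surrogate so as to balance this bias against the Monte Carlo error. Theorem 1 shows that a bias of the same order can survive an exact second stage. Freezing the surrogate after burn-in, as in Bérešová et al. (2026), avoids it but ends the learning.

---

# Supplementary material

Throughout, $|f|\le1$, $\bar f=f-\pi(f)$, $\ell=\log\pi$, and $\|\cdot\|$ is the supremum norm. Positive constants $C,c_1,c_2,\dots$ do not depend on $n$, $\sigma$, $f$ or the surrogate. Let $\mathcal F_n$ be the history after iteration $n$, and $\mathcal F_n^-$ the history up to Step 3 of that iteration. Let $I_n$ be the number of evaluations in the first $n$ iterations.

## A The kernel for a fixed surrogate

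Let the evaluation at $y$ have a law $\mathcal L_y$ on $(0,\bar v]$ with mean $\pi(y)$. Under Assumption 2, take $\bar v=\frac32\|\pi\|$. For a positive function $s$, Steps 1–3 define a kernel $K_s$ on states $z=(x,v,u)\in\Theta\times(0,\bar v]\times(0,\infty)$. We do not require $u=s(x)$. Let $a_s(z,dz')$ be the part of $K_s$ due to accepted moves, and $\bar a_s(z)$ its mass.

For a proposed state $z'=(y,v',s(y))$, put
$$
\Delta=\log(v'/v),\qquad \eta=\log(u/v),\qquad \eta'=\log\{s(y)/v'\}.
$$
The overall acceptance probability in Step 2 is $A(\Delta,\eta'-\eta)$, where
$$
A(\Delta,t)=(1\wedge e^{\Delta+t})(1\wedge e^{-t}).
$$
This function is $1$-Lipschitz in each argument, and
$$
A(\Delta,t)=(1\wedge e^\Delta)\,e^{-(t\operatorname{sgn}\Delta)_+}\qquad\text{when }|t|\le|\Delta|. \tag{A.1}
$$

Define the probability measure $\Pi_s(dz)=dx\,v\,\mathcal L_x(dv)\,\delta_{s(x)}(du)$, whose $x$-marginal is $\pi$. Put $F_s=\sum_{m\ge0}K_s^m\bar f$.

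**Lemma 1.**

(a) *There is $\varepsilon>0$ with $\bar a_s\ge\varepsilon$. Also $\|F_s\|\le C$ and $F_s-K_sF_s=\bar f$.*

(b) *If $z=(x,v,u)$ and $\tilde z=(x,v,\tilde u)$, then*
$$
F_s(\tilde z)-F_s(z)=\frac1{\bar a_s(z)}\int\{a_s(\tilde z,dz')-a_s(z,dz')\}\{F_s(z')-F_s(\tilde z)\}. \tag{A.2}
$$
*In particular, $|F_s(\tilde z)-F_s(z)|\le C|\log(\tilde u/u)|$.*

(c) $\|F_{s'}-F_s\|\le C\,D(s,s')$.

(d) *Under Assumption 2, let $\delta\ge2\sigma$ and $\|\log s-\ell\|\le\delta$. Let $\mathcal Z_\delta$ be the set of states for which $\log v$ and $\log u$ are within $\delta$ of $\ell(x)$. From $z\in\mathcal Z_\delta$, the first-stage probability and both overall acceptance probabilities equal $\alpha(x,y)+O(\delta)$, and $F_s(z)=\hat f(x)+O(\delta)$, all uniformly.*

**Proof.** (a) When $u=s(x)$,
$$
v\,A(\Delta,\eta'-\eta)=\{s(x)\wedge s(y)\}\left\{\frac v{s(x)}\wedge\frac{v'}{s(y)}\right\}.
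$$
This is symmetric in the two states, as is $v(1\wedge v'/v)$. Hence $\Pi_s$ is invariant for $K_s$.

Since $1\wedge v'/v\ge v'/\bar v$, Step 1 gives $a_s(z,\cdot)\ge\varepsilon\Pi_s$ with $\varepsilon=\beta\min q/\bar v$. So $\|K_s\varphi\|\le(1-\varepsilon)\|\varphi\|$ whenever $\Pi_s\varphi=0$. This proves (a), and shows that $\Pi_sF_s=0$. Summing $K_s^m(\varphi-K_s\varphi)$ over $m$ also gives, for bounded $\varphi$,
$$
\|\varphi-\Pi_s\varphi\|\le\varepsilon^{-1}\|\varphi-K_s\varphi\|. \tag{A.3}
$$

(b) By (a), $\int a_s(z,dz')\{F_s(z')-F_s(z)\}=-\bar f(x)$, and the same holds with $\tilde z$ in place of $z$. Subtracting gives (A.2). The bound follows because $A$ is Lipschitz.

(c) Let $\varphi=F_{s'}-F_s$. Then $\varphi-K_{s'}\varphi=(K_{s'}-K_s)F_s$ and $\Pi_{s'}\varphi=(\Pi_s-\Pi_{s'})F_s$. Replacing $s(y)$ by $s'(y)$ changes the acceptance probability by at most $1\wedge|\log\{s'(y)/s(y)\}|$. By (a) and (b), it changes $F_s(y,v',s(y))$ by at most a constant times the same quantity. Both expressions are therefore bounded by $CD(s,s')$. Apply (A.3) with $s'$.

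(d) The first claim follows because $A$ and $1\wedge e^t$ are Lipschitz. It gives
$$
(I-K_s)(F_s-\hat f)=K_s\hat f-P\hat f=O(\delta)\quad\text{on }\mathcal Z_\delta.
$$
Since $|\log(1+\sigma\tau\xi)|\le2\sigma$, the set $\mathcal Z_\delta$ is absorbing and carries $\Pi_s$. Thus (A.3) holds with suprema over $\mathcal Z_\delta$. Finally, $\Pi_s(F_s-\hat f)=0$. ∎

## B Decomposition of the error and proof of Theorem 3

### B.1 Growth of the tree

Let $R_n(y)$ be the distance from $y$ to the $k$th nearest site of the tree after $n$ iterations. It is non-increasing in $n$ and $1$-Lipschitz in $y$. Under Assumption 2,
$$
|\log s_n(y)-\ell(y)|\le C\{\sigma+R_n(y)\}. \tag{B.1}
$$

**Lemma 2.** *Under either rule, $\sup_y\mathbb ER_n(y)^m\le C_m(n+1)^{-m/d}$ for every $m>0$, and $\mathbb E\|R_n\|\to0$ uniformly in $\sigma$. Moreover, $D_n$ satisfies the bounds in part 2 of Theorem 3.*

**Proof.** Let $0<t\le\operatorname{diam}\Theta$. By convexity, the ball of radius $t$ about $y$ meets $\Theta$ in volume at least $c_1t^d$. Through Step 1, each iteration makes an evaluation in this ball with conditional probability at least $c_2t^d$. The probability of fewer than $k$ such evaluations in the first $\lfloor n/2\rfloor$ iterations is therefore at most $Ce^{-c_3nt^d}$.

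Similarly, each of the first $n$ iterations makes a transfer with conditional probability at least $c_4p_n$. Hence, for $w\in(0,1]$,
$$
\mathbb P(\text{no transfer in the last }\lceil wn\rceil\text{ of the first }n\text{ iterations})\le e^{-c_5wn^{1-\gamma}}. \tag{B.2}
$$
Taking $w=1/2$ gives
$$
\mathbb P\{R_n(y)>t\}\le Ce^{-c_3nt^d}+e^{-c_5n^{1-\gamma}/2}.
$$
Integration in $t$ gives the moment bounds. A finite net of $\Theta$ and the Lipschitz property then give $\mathbb E\|R_n\|\to0$.

Suppose that $s_{j+1}(y)\ne s_j(y)$. Then iteration $j+1$ transferred a site within distance $R_j(y)$ of $y$. That site was evaluated at some iteration $i+1\le j+1$. The tree did not change while it waited, so $R_i=R_j$. Different $j$ give different $i$.

By (B.1), the change in $\log s(y)$ is at most $C\{\sigma+R_i(y)\}$. Given $\mathcal F_i$, iteration $i+1$ makes an evaluation within $R_i(y)$ of $y$ with probability at most $CR_i(y)^d$. Therefore
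$$
D_n\le1+C\sum_{i<n}\sup_y\mathbb E\big[\{\sigma+R_i(y)\}R_i(y)^d\big]\le C(1+\sigma\log n).
$$
For general evaluations, the truncation in $D$ lets us replace $\sigma+R_i(y)$ by $1$. ∎

### B.2 A martingale decomposition

We use the Poisson-equation method of Andrieu and Moulines (2006), with the effect of Step 5 kept as a separate term. Write $F_j=F_{s_j}$ and $K_j=K_{s_j}$, and put
$$
M_n=\sum_{j=1}^n\{F_{j-1}(Z_j^-)-K_{j-1}F_{j-1}(Z_{j-1})\},\qquad
J_j=F_{j-1}(Z_j)-F_{j-1}(Z_j^-).
$$
Then $M_n$ is a martingale with bounded increments. By Lemma 1(a),
$$
n\mathcal E_n(f)=M_n+\sum_{j=1}^nJ_j+L_n, \tag{B.3}
$$
where
$$
L_n=F_0(Z_0)-F_n(Z_n)+\sum_{j=1}^n(F_j-F_{j-1})(Z_j).
$$
By Lemma 1(c), $\mathbb E|L_n|\le CD_n$.

Under retaining, $J_j=0$. Under refreshing, write $z^\circ=(x,v,v)$ for $z=(x,v,u)$. Then $Z_j=(Z_j^-)^\circ$ if iteration $j$ makes a transfer, and $Z_j=Z_j^-$ otherwise. We charge each non-zero $J_j$ to the iteration at which the current point was accepted. Define
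$$
G_i=\mathbf 1\{\text{iteration }i\text{ accepts}\}\,\big\{F_{i-1}((Z_i^-)^\circ)-F_{i-1}(Z_i^-)\big\}.
$$
Let $S_i$ indicate that a transfer occurs at iteration $i$ or later, but strictly before the next accepting iteration after $i$. Put $b_i=\mathbb E(G_{i+1}S_{i+1}\mid\mathcal F_i)$.

**Lemma 3.** *Under refreshing, with error terms uniform in $\sigma$ and $f$,*
$$
\mathbb E|\mathcal E_n(f)|\le C\sigma+o(1), \tag{B.4}
$$
$$
\mathbb E\Big|n\mathcal E_n(f)-M_n-\sum_{i<n}b_i\Big|\le C\sigma\sqrt n+o(\sqrt n). \tag{B.5}
$$

**Proof.** Consider the stay at a point accepted at iteration $i$. If its first transfer occurs at iteration $j$, then $s_{j-1}=s_{i-1}$ and $Z_j^-=Z_i^-$, so $J_j=G_i$. Every other $J$ during the stay is zero, as is every $J$ before the first acceptance. Only the last stay can be incomplete at time $n$, so
$$
\Big|\sum_{j\le n}J_j-\sum_{i\le n}G_iS_i\Big|\le C.
$$
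Lemma 1(b), (B.1) and Lemma 2 give
$$
\mathbb EG_i^2\le C\int\mathbb E\{\sigma+R_{i-1}(y)\}^2dy\le C(\sigma+i^{-1/d})^2.
$$
With (B.3), this proves (B.4).

Let $\bar S_i=\mathbb E(S_i\mid\mathcal F_i^-)$. If $i<j$ and iteration $j$ accepts, then $S_i$ is determined by $\mathcal F_j^-$. Hence the variables $G_i(S_i-\bar S_i)$ are orthogonal. The variables $G_i\bar S_i-b_{i-1}$ are martingale differences. It follows that
$$
\mathbb E\Big\{\sum_{i\le n}(G_iS_i-b_{i-1})\Big\}^2\le4\sum_{i\le n}\mathbb EG_i^2\le C\sigma^2n+o(n),
$$
which proves (B.5). ∎

Let $\delta_n$ be the smallest $\delta\ge2\sigma$ such that $\|\log s_n-\ell\|\le\delta$ and $Z_n\in\mathcal Z_\delta$. These variables are uniformly bounded. Under refreshing, $u_n=s_n(\theta_n)$, so
$$
\delta_n\le C(\sigma+\|R_n\|). \tag{B.6}
$$

**Lemma 4.** *In the exact case, under either rule, $M_n/\sqrt n\Rightarrow N(0,V(f))$.*

**Proof.** By Lemma 2 and monotonicity, $\|R_n\|\to0$ almost surely. Under refreshing this gives $\delta_n\to0$. Under retaining, $u_n=s_{i-1}(\theta_n)$, where $i$ is the latest accepting iteration. This $i$ tends to infinity by Lemma 1(a), so again $\delta_n\to0$.

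By Lemma 1(d), the conditional variance of $M_{j+1}-M_j$ is
$$
\{P\hat f^2-(P\hat f)^2\}(\theta_j)+O(\delta_j).
$$
The law of large numbers holds in $L^1$, by (B.4) under refreshing and by (B.3) and Lemma 2 under retaining. The average conditional variance therefore tends to $V(f)$ in probability. For a martingale with bounded increments this implies the claim (Hall and Heyde, 1980, Corollary 3.1). ∎

### B.3 Proof of Theorem 3

Identity (B.3) and the bound on $L_n$ use only Lemma 1(a)–(c). They thus hold for arbitrary surrogates and for the evaluations allowed in part 1. Since $J_j=0$, $\mathbb EM_n=0$ and $\mathbb EM_n^2\le Cn$, part 1 follows. Part 2 is in Lemma 2. In the exact case $\mathbb E|L_n|\le C$, so Lemma 4 gives part 3. ∎

## C Proofs of Theorems 1 and 2

This appendix concerns the refreshing rule. Limits in Lemmas 5 and 6 are taken in one of two regimes, with the corresponding $g$ and $\zeta$.

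- **Exact regime:** $\sigma=0$, $n\to\infty$, and $h=n^{-1/d}$.
- **Noisy regime:** any sequence of pairs $(n,\sigma)$ with $\sigma\to0$ and $\sigma n^{1/d}\to\infty$, and $h=\sigma$. Each pair refers to its own run, in which $\sigma$ is fixed.

Define
$$
\eta_n(x,\xi)=\log\frac{s_n(x)}{\pi(x)\{1+\sigma\tau(x)\xi\}}.
$$
By (B.1) and Lemma 2, in either regime,
$$
\sup_{x,\xi}\mathbb E|\eta_n(x,\xi)/h|^4\le C. \tag{C.1}
$$

### C.1 The local error of the surrogate

**Lemma 5.** *We have $I_n/n\to\bar\rho$ in probability. Let $x_1,\dots,x_m$ be distinct interior points, none an initial site. Let $\xi^{(1)},\dots,\xi^{(m)}$ be independent draws from $\mu$, independent of the run. Then*
$$
\big(\eta_n(x_l,\xi^{(l)})/h\big)_{l\le m}\Rightarrow\big(g(x_l)\zeta^{(l)}\big)_{l\le m},
$$
*where the $\zeta^{(l)}$ are independent copies of $\zeta$.*

**Proof.** Given $\mathcal F_j$, the site evaluated at iteration $j+1$ has a sub-probability density $\lambda_j$. Its mark $\xi$ is independent of the site and has law $\mu$. Lemma 1(d) gives $\lambda_j(y)=\lambda(\theta_j,y)+O(\delta_j)$. Applying (B.4) to $\lambda(\cdot,y)$, and using (B.6), we obtain
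$$
\sup_y\mathbb E\Big|\frac1n\sum_{j<n}\lambda_j(y)-\rho(y)\Big|\to0. \tag{C.2}
$$
Since $I_n-\sum_{j<n}\int\lambda_j$ is a martingale with bounded increments, $I_n/n\to\bar\rho$.

Next we deduce a Poisson limit from (C.2), by the classical compensator argument (see Brown, 1978). Let $\varphi_l\ge0$ be continuous with compact support in $\mathbb R^d\times[-1,1]$. If iteration $j+1$ evaluates at $y$ with mark $\xi$, put
$$
U_j=\sum_l\varphi_l\big(n^{1/d}(y-x_l),\xi\big),
$$
and otherwise put $U_j=0$. Let $w_j=\mathbb E(1-e^{-U_j}\mid\mathcal F_j)$, so that $w_j\le C/n$. For large $n$ the terms of $U_j$ have disjoint supports inside $\Theta$. By (C.2) and continuity of $\rho$,
$$
\sum_{j<n}w_j\to\Lambda:=\sum_l\rho(x_l)\int\!\!\int_{\mathbb R^d}\{1-e^{-\varphi_l(t,\xi)}\}\,dt\,\mu(d\xi)\quad\text{in }L^1 .
$$
The product $\prod_{j<n}e^{-U_j}/(1-w_j)$ has mean one. The factor $\prod_{j<n}(1-w_j)^{-1}$ is bounded and tends to $e^\Lambda$ in probability. Hence $\mathbb E\exp(-\sum_{j<n}U_j)\to e^{-\Lambda}$.

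Convergence of Laplace functionals implies convergence of point processes in the vague topology (Kallenberg, 2002, Chapter 16). So the marked evaluations, magnified by $n^{1/d}$ about the $x_l$, converge jointly to independent Poisson processes of rates $\rho(x_l)$, with independent marks.

The tree has the same limit. Indeed, by (B.2), with probability tending to one every waiting site was evaluated in the last $\lceil wn\rceil$ iterations. The probability that one of those iterations hits a given bounded magnified window is at most $Cw+o(1)$, and $w>0$ is arbitrary. The initial sites eventually lie outside every such window.

The $k$ marked points nearest the origin are an almost surely continuous function of the limiting configuration. Let $(y_i,\xi_i)$ be the neighbours of $x=x_l$ in the tree. Their weights $\tilde\omega_i$ are unchanged by magnification. Taylor expansion gives
$$
\eta_n(x,\xi)=\nabla\ell(x)\cdot\sum_i\tilde\omega_i(y_i-x)+\sigma\tau(x)\Big(\sum_i\tilde\omega_i\xi_i-\xi\Big)+o_P(h).
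$$
In the exact regime the second term vanishes. The first, divided by $h$, tends in law to $\rho(x)^{-1/d}\nabla\ell(x)\cdot\sum_i\omega_iX_i$, which has the law of $g(x)\zeta$ by isotropy. In the noisy regime the first term is $o_P(h)$, and the second gives $\tau(x)\zeta$. ∎

### C.2 The bias from one iteration

Define the bounded functions
$$
\Psi(x,y)=\frac{(1-\beta)\,r(x)\,q'(x,y)\{\hat f(y)-\hat f(x)\}}{\bar a(x)},
$$
$$
\psi(\theta)=\iint a(\theta,x)\Psi(x,y)\alpha(x,y)H(x,y)\,dx\,dy .
$$
Reversibility of $P$ gives $\int\pi(\theta)a(\theta,x)\,d\theta=\pi(x)\bar a(x)$. Hence $\pi(\psi)=B(f)$.

**Lemma 6.** *In either regime, $\mathbb E\,|n^\gamma b_n/h-\psi(\theta_n)|\to0$.*

**Proof.** *Step 1: the probability of a transfer during a stay.* Write $s=s_n$ and $I=I_n+1$. Suppose that iteration $n+1$ accepts $z=(x,v,s(x))$. Until the next transfer or acceptance, both $z$ and $s$ stay fixed. During this time each further evaluation leads to acceptance with the same probability $\kappa_s(z)$, namely $\bar a_s(z)$ divided by the probability of an evaluation.

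By Lemma 1, $\kappa_s(z)\ge\varepsilon$ and $\kappa_s(z)=\kappa(x)+O(\delta_n)$. The conditional probability that $S_{n+1}=1$ is
$$
r_n(z)=\sum_{m\ge0}p_{I+m}\{1-\kappa_s(z)\}^m\prod_{l=0}^{m-1}(1-p_{I+l}).
$$
After division by $p_I$, the $m$th term is at most $(1-\varepsilon)^m$. Also $p_{I+m}/p_I\to1$ as $I\to\infty$. Thus, uniformly in $z$,
$$
\frac{r_n(z)}{p_I}-\frac1{p_\infty+(1-p_\infty)\kappa_s(z)}\to0\qquad\text{as }I\to\infty .
$$
By Lemma 5, $n^\gamma p_I\to c\bar\rho^{-\gamma}$ in probability. This sequence is bounded in $L^4$, since $n^\gamma p_I\le C(n/I)^\gamma$ and $I_n$ stochastically dominates a $\mathrm{Binomial}(n,\varepsilon)$ variable. Consequently,
$$
\sup_z|n^\gamma r_n(z)-r(x)|\to0\quad\text{in }L^2, \tag{C.3}
$$
where the supremum is over states that can be accepted at iteration $n+1$.

*Step 2: replacing the coefficients by their limits.* We have
$$
b_n=\int a_s(Z_n,dz)\,r_n(z)\{F_s(z^\circ)-F_s(z)\}.
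$$
Insert (A.2) with $\tilde z=z^\circ$. Parametrise $z$ by $(x,\xi)$ and $z'$ by $(y,\xi')$, so that $\eta=\eta_n(x,\xi)$ and $\eta'=\eta_n(y,\xi')$. Then
$$
a_s(z^\circ,dz')-a_s(z,dz')=(1-\beta)q'(x,y)\{A(\Delta,\eta')-A(\Delta,\eta'-\eta)\}\,dy\,\mu(d\xi').
$$
The difference in braces is at most $|\eta|$ in absolute value. Put
$$
Q_n(x,y)=\frac1h\iint\{A(\Delta,\eta')-A(\Delta,\eta'-\eta)\}\,\mu(d\xi)\,\mu(d\xi').
$$
Consider the product of all the other factors in $n^\gamma b_n$. By Lemma 1(d), (B.6) and (C.3), it differs from $a(\theta_n,x)\Psi(x,y)$ by an amount whose supremum over $(x,\xi,y,\xi')$ tends to zero in $L^2$. By (C.1) and the Cauchy–Schwarz inequality,
$$
\frac{n^\gamma b_n}{h}-\iint a(\theta_n,x)\Psi(x,y)Q_n(x,y)\,dx\,dy\to0\quad\text{in }L^1. \tag{C.4}
$$

*Step 3: averaging over the tree.* For almost every $(x,y)$ we have $\pi(x)\ne\pi(y)$, and then $\Delta\to\ell(y)-\ell(x)\ne0$. Let $\chi$ be the sign of this limit, and regard $\xi,\xi'$ as random. By (A.1) and Lemma 5,
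$$
\frac{A(\Delta,\eta')-A(\Delta,\eta'-\eta)}h\Rightarrow
\alpha(x,y)\Big[\big(\chi\{g(y)\zeta'-g(x)\zeta\}\big)_+-\big(\chi g(y)\zeta'\big)_+\Big].
$$
By symmetry of $\zeta$ and $\zeta'$, the bracket has mean
$$
\tfrac12\mathbb E|g(y)\zeta'-g(x)\zeta|-\tfrac12\mathbb E|g(y)\zeta'|=H(x,y).
$$
The last equality uses $|t+t'|+|t-t'|=2\max(|t|,|t'|)$.

Bound (C.1) gives uniform integrability of these variables and of products of two of them. Lemma 5, with two points and then four, therefore yields for almost all arguments
$$
\mathbb EQ_n(x,y)\to(\alpha H)(x,y),\qquad
\mathbb E\{Q_n(x,y)Q_n(\tilde x,\tilde y)\}\to(\alpha H)(x,y)\,(\alpha H)(\tilde x,\tilde y).
$$
These expectations are uniformly bounded. By dominated convergence, $\iint\varphi Q_n\to\iint\varphi\,\alpha H$ in $L^2$ for every fixed bounded measurable $\varphi$.

Take $\varphi(x,y)=a(\theta,x)\Psi(x,y)$, with $\theta$ in a finite net of $\Theta$. Since $a$ is uniformly continuous and $\mathbb E\iint|Q_n|\le C$, refining the net gives
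$$
\mathbb E\sup_\theta\Big|\iint a(\theta,x)\Psi(x,y)Q_n(x,y)\,dx\,dy-\psi(\theta)\Big|\to0.
$$
Together with (C.4), this proves the lemma. ∎

### C.3 Completion of the proofs

Apply (B.4) to a multiple of $\psi$ and sum by parts. For each fixed $t\in[0,1)$ and fixed $\sigma$, this gives
$$
\limsup_{n\to\infty}\mathbb E\Big|n^{t-1}\sum_{i=1}^{n-1}i^{-t}\psi(\theta_i)-\frac{B(f)}{1-t}\Big|\le C_t\,\sigma. \tag{C.5}
$$

**Proof of Theorem 1.** Lemma 6 gives $\mathbb E|b_i-i^{-\nu}\psi(\theta_i)|=o(i^{-\nu})$. If $\nu>1/2$, it follows that $\sum_{i<n}\mathbb E|b_i|=o(\sqrt n)$. If $\nu\le1/2$, then (C.5) with $\sigma=0$ gives
$$
n^{\nu-1}\sum_{i<n}b_i\to\frac{B(f)}{1-\nu}\quad\text{in }L^1 .
$$
Part 1 follows from (B.5) and $\mathbb E|M_n|\le C\sqrt n$. Parts 2 and 3 follow from (B.5) and Lemma 4. ∎

**Proof of Theorem 2.** Lemma 6 implies that
$$
\lim_{\sigma\downarrow0}\limsup_{n\to\infty}\mathbb E|n^\gamma b_n/\sigma-\psi(\theta_n)|=0.
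$$
Otherwise we could choose $\sigma_m\to0$, and then $n_m\ge(m/\sigma_m)^d$, along which the expectation stays bounded away from zero. That would contradict the lemma in the noisy regime.

Summing over iterations and using (C.5) with $t=\gamma$ gives the assertion with $n^{\gamma-1}\sum_{i<n}b_i$ in place of $n^\gamma\mathcal E_n(f)$. By (B.5), the two differ in $L^1$ by $O(n^{\gamma-1/2})$, which tends to zero for each fixed $\sigma$. ∎

## D Proof of Proposition 1

Let $W(x,y)=(1-\beta)\pi(x)q'(x,y)\alpha(x,y)$, which is symmetric, continuous and positive. By (1),
$$
B(f)=\int\hat f(x)N(x)\,dx,\qquad
N(x)=\int W(x,y)\{r(y)H(y,x)-r(x)H(x,y)\}\,dy .
$$
The function $N$ is continuous and $\int N=0$. For the continuous function $f=N-PN$ we have $\hat f=N-\pi(N)$, so $B(f)=\int N^2$. The functional $B$ is linear and continuous in the supremum norm, and polynomials are dense in $C(\Theta)$. It therefore suffices to find a point where $N\ne0$. Note that $\mathbb E|\zeta|>0$ in both the exact and the noisy case.

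1. If $\nabla\pi(x)=0$, then $g(x)=0$. So $H(x,y)=0$ and $H(y,x)=g(y)\mathbb E|\zeta|/2$. Since $\pi$ is not constant, $g$ is positive on an open set, and $N(x)>0$.

2. If $p_i\equiv1$, then $r\equiv1$ and
$$
N(x)=\tfrac12\mathbb E|\zeta|\int W(x,y)\{g(y)-g(x)\}\,dy. \tag{D.1}
$$
This is positive at a minimiser of a non-constant $g$.

3. If $\tau\equiv1$, then $H$ is the constant $\frac12\mathbb E(|\zeta|-|\zeta'|)_+$. The variable $|\zeta|$ is not almost surely zero. It takes arbitrarily small values with positive probability, namely when all the $\xi_i$ lie near one point of the support of $\mu$. So $|\zeta|$ is not constant, and $H>0$. Next, $\kappa=1$ at a minimiser of $\pi$, while $\kappa<1$ at a maximiser because $\beta>0$. As $p_\infty<1$, the function $r$ is not constant, and $N>0$ at its minimiser.

Finally, let $p_i\equiv1$ and $q=q'$. Then (D.1) reads $N=-\frac12(1-\beta)\mathbb E|\zeta|\,\pi\cdot(g-Pg)$. By reversibility,
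$$
\pi\{\hat f\,(g-Pg)\}=\pi\{(\hat f-P\hat f)\,g\}=\operatorname{Cov}_\pi(f,g),
$$
which gives (2). ∎
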